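\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\title{Unanimous Restarts That Disagree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

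\begin{abstract}
Equilibrium prices in mixed-logit markets are computed by iteration, and agreement across random restarts is commonly offered as evidence of uniqueness. We ask whether two standard solvers can each be unanimous in the same market and yet return different equilibria. With three or more firms they can. Given any two price vectors above cost that differ in at least three coordinates, we construct an open set of markets with an equilibrium arbitrarily close to each. The Morrow--Skerlos iteration converges to the first from almost every start, and best-response iteration converges to the second from almost every start. The markets have finitely many consumer types, one price coefficient, constant marginal costs and single-peaked profits. The solvers can also agree while both miss arbitrarily many equilibria. Three firms are needed: in a regular single-peaked duopoly, unanimity of the Morrow--Skerlos flow implies uniqueness. Our main tool approximates any vector field in a large class by the solver dynamics of a market.
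\end{abstract}

\section{Introduction}

A counterfactual in a differentiated-products market requires solving for equilibrium prices. Theory seldom guarantees that there is only one solution, so the analyst restarts the solver and checks whether the answer changes. \citet{NC} give this practice a Bayesian foundation, with the mixed-logit solver of \citet{MS} as their worked example. Their posteriors concern the outcomes that the solver returns with positive probability. As they stress, an equilibrium whose basin has measure zero lies outside the reach of the experiment.

How much does this qualification matter in the mixed-logit model itself? Suppose the evidence is as strong as it can be, so that almost every start leads to the same equilibrium. Suppose also that profits are single-peaked, so that first-order conditions characterize equilibrium. There are three reasons one might then feel safe:
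\begin{itemize}
\item Unstable equilibria typically separate stable ones, so multiplicity should show up as a second visible outcome.
\item An equilibrium that repels the solver should also repel firms that adjust their own prices, so missing it should be harmless.
\item If doubt remains, agreement with a second solver should remove it.
\end{itemize}

We show that the first argument is correct for two firms and that all three fail for three or more. Theorem~\ref{thm:main} starts from a list of price vectors along which three firms' prices move monotonically. It produces an open set of markets with an equilibrium near every entry. We choose one entry to attract almost every run of the Morrow--Skerlos solver, at every level of damping. We independently choose one entry to attract almost every run of best-response iteration, whether firms move simultaneously or in turn.

For example, almost every Morrow--Skerlos restart may report markups near $1$, while firms that best respond to one another arrive, from almost every initial price vector, at markups near $100$. Two analysts using the two methods would each become certain that they had found the only observable outcome. Each would be right about their own solver.

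Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:model} defines the markets and solvers. Section~\ref{sec:inference} states what unanimity implies. Section~\ref{sec:construction} explains the construction. Sections~\ref{sec:limits} and~\ref{sec:conclusion} discuss scope and conclude. Every result that is only sketched in the text is proved in full in the appendices.

\section{Related Methods}\label{sec:related}

Our question connects uniqueness theory for pricing games, the study of equilibria that algorithms miss, and the construction of economies with prescribed dynamics.

\paragraph{Uniqueness in Pricing Games}
\citet{CN}, \citet{AAF} and \citet{NS} obtain existence and uniqueness results under restrictions on tastes, market concentration or the form of demand. Outside such classes, prices are computed without a guarantee, often by the Morrow--Skerlos iteration \citep{CG}. Our duopoly result applies the standard index argument \citep{Vives}. We include it to locate the threshold and claim no novelty for its method.

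\paragraph{Equilibria That Solvers Miss}
It is well known that iterative methods miss unstable equilibria. \citet{BDKS} show this for the Pakes--McGuire algorithm. In the dynamic game studied by \citet{BJ}, more than 99 percent of the parameter vectors with multiple equilibria have two stable equilibria and one unstable equilibrium. Restarts can detect multiplicity in that configuration. In our markets each solver has a single observable outcome, and the equilibrium missed by one can attract almost every run of the other.

\paragraph{Economies With Prescribed Dynamics}
\citet{Debreu} and \citet{MC} construct exchange economies with prescribed excess demand and equilibrium sets. \citet{Smale} embeds arbitrary dynamics in competitive systems by adding a strongly contracting direction, an idea we borrow. The closest work in oligopoly is \citet{CMC}, who study best-reply and gradient dynamics and the loss of stability beyond two players. Those constructions do not have to respect discrete-choice demand. To respect it, we use the observation of \citet{AV} that the no-purchase share is the distribution function of valuations. We also use the vanishing-noise approximation behind the theorem of \citet{MT}.

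\paragraph{The Gap Between Local Instability and Unanimity}
An eigenvalue calculation shows that a solver misses a particular equilibrium. Unanimity requires control of almost every orbit in the price space, and we need that control for different solvers in one market. We know of no earlier mixed-logit example in which two unanimous solvers disagree, or in which unanimous Morrow--Skerlos restarts conceal further equilibria.

\section{Model}\label{sec:model}

\subsection{Markets}

There are $d$ single-product firms with prices $p\in X=[0,\infty)^d$. A \emph{market} consists of marginal costs $c\in(0,\infty)^d$, a price coefficient $\alpha>0$, and a compactly supported distribution $\nu$ of valuations $v\in\R^d$. Write $m=p-c$ for markups. Choice probabilities, demands and profits are
\[
\sigma_j=\frac{e^{\alpha(v_j-p_j)}}{1+\sum_k e^{\alpha(v_k-p_k)}},\qquad
D_j=\int\sigma_j\,d\nu,\qquad \pi_j=m_jD_j .
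\]
The markets in which $\nu$ consists of a given finite number of atoms form a finite-dimensional family, parametrized by $\alpha$, $c$, the atoms and their positive weights. An \emph{open set of finite-type markets} is an open subset of one such family.

\begin{definition}
A market is \emph{single-peaked} if, for every $j$ and all rival prices, $\partial_j\pi_j$ vanishes at exactly one price $\BR_j(p_{-j})$, and $\partial_j^2\pi_j<0$ there.
\end{definition}

\subsection{Solvers}

In this setting the Morrow--Skerlos markup map is $\zeta_j=1/\alpha+m_j\int\sigma_j^2\,d\nu/D_j$. Its residual is
\begin{equation}\label{eq:Q}
Q_j=\zeta_j-m_j
=\frac1\alpha-m_j\Bigl(1-\frac{\int\sigma_j^2\,d\nu}{D_j}\Bigr)
=\frac{\partial_j\pi_j}{\alpha D_j}.
\end{equation}
The \emph{Morrow--Skerlos iteration} with damping $\theta\in(0,1]$ is $p\mapsto p+\theta Q(p)$. The original algorithm has $\theta=1$. The \emph{Morrow--Skerlos flow} $\dot p=Q(p)$ is the dynamic solver used by \citet{NC}. No projection is needed, because $Q_j>0$ when $m_j\le0$.

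\emph{Simultaneous best response} iterates the map $\BR=(\BR_1,\dots,\BR_d)$. \emph{Sequential best response} updates one price at a time in a fixed cyclic order.

In a single-peaked market the roots of $Q$ are exactly the pure Nash equilibria. All of these solvers are then sound and complete in the sense of \citet{NC}. A market is \emph{regular} if $DQ$ is nonsingular at every root. For given $\alpha$ and $\nu$ this holds for almost every $c$, by Sard's theorem applied to $p\mapsto(p_j+D_j/\partial_jD_j)_j$.

Restarts are drawn from a law $\mu$ with a positive density on $X$. An equilibrium is \emph{$\mu$-observable} for a solver if its basin has positive measure.

\begin{definition}
A solver is \emph{unanimous at $p$} if it converges to $p$ from almost every point of $X$.
\end{definition}

We use two facts about a $C^1$ map on an open subset of Euclidean space whose Jacobian is invertible almost everywhere. Preimages of null sets are null. For a self-map, the orbits that converge to a fixed point with an eigenvalue of modulus greater than one start in a null set \citep[Theorems~2 and~6]{MB}. An analytic map on a connected domain meets the hypothesis if its Jacobian is invertible at one point.

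\begin{lemma}\label{lem:null}
If $DQ$ has an eigenvalue with positive real part at a root, that root has a null basin under the Morrow--Skerlos flow and under the iteration with any damping.
\end{lemma}
\begin{proof}
The field $Q$ is analytic on $\R^d$ with linear growth, so its time-one map is a diffeomorphism. At $m=0$ the matrix $I+\theta DQ$ is diagonal with positive entries. At the root, both maps have an eigenvalue of modulus greater than one.
\end{proof}

\section{Inference From Unanimity}\label{sec:inference}

\subsection{Two Firms}

In a duopoly, the visible equilibria determine how many invisible ones there are.

\begin{proposition}\label{prop:two}
If the Morrow--Skerlos flow of a regular single-peaked duopoly has $k$ $\mu$-observable equilibria, the market has exactly $2k-1$ equilibria. In particular, unanimity of the flow implies uniqueness.
\end{proposition}
\begin{proof}
By \eqref{eq:Q}, $Q_j>0$ for $m_j\le0$. For large $m_j$ every type has $\sigma_j\le1/2$, so $Q_j\le1/\alpha-m_j/2<0$. All roots thus lie in a rectangle on whose boundary $Q$ points inward. By the Poincar\'e--Hopf theorem, the signs of $\det DQ$ at the roots sum to one. Single-peakedness makes the trace negative at each root. A root with positive determinant is therefore a sink and is observable. A root with negative determinant is not observable, by Lemma~\ref{lem:null}. There are $k$ roots of the first kind and hence $k-1$ of the second.
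\end{proof}

\subsection{Three or More Firms}

\begin{theorem}\label{thm:main}
Let $d\ge3$, $N\ge2$ and $c\in(0,\infty)^d$. Let $p^1,\dots,p^N$ exceed $c$ in every coordinate, and suppose that $p^1_j,\dots,p^N_j$ is strictly monotone for at least three firms $j$. Fix $\varepsilon>0$ and indices $A,B\in\{1,\dots,N\}$, equal or distinct. There is an open set of finite-type markets, containing one with costs $c$, in each of which the following hold.
\begin{enumerate}
\item The market is single-peaked and regular, with exactly $2N-1$ equilibria. These include distinct points $\tilde p^1,\dots,\tilde p^N$ with $|\tilde p^i-p^i|<\varepsilon$.
\item The Morrow--Skerlos flow, and the iteration with every damping $\theta\in(0,1]$, are unanimous at $\tilde p^A$.
\item Simultaneous best response, and sequential best response in every order, are unanimous at $\tilde p^B$.
\end{enumerate}
\end{theorem}

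For $N=2$ the hypothesis says only that the two vectors differ in at least three coordinates. For $A=B$, all the solvers agree and all miss the other $2N-2$ equilibria. Section~\ref{sec:construction} outlines the proof.

Because the set of markets is open, no generic perturbation of costs or tastes eliminates the problem. Openness also gives a floor on the posterior probability of multiplicity.

\begin{corollary}
Let $U$ be the open set in Theorem~\ref{thm:main}, and let $\Pi$ be a prior over markets. Let $H_n$ be the event that $n$ independent Morrow--Skerlos restarts converge to a common limit. For every $n$,
\[
\Pi(\text{the market has multiple equilibria}\mid H_n)\ge\Pi(U)
\]
whenever $\Pi(U)>0$. If $A=B$, the same bound holds when $H_n$ also requires $n$ best-response restarts to reach that limit.
\end{corollary}
\begin{proof}
Every market in $U$ has multiple equilibria and produces $H_n$ with probability one. The numerator in Bayes' rule is at least $\Pi(U)$, and the denominator is at most one.
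\end{proof}

This is consistent with the concentration results of \citet{NC}, which concern the number of observable outcomes. It shows that those results do not transfer to the number of equilibria in their application, even when the solver is sound and complete and every equilibrium is strict and regular.

\section{Construction}\label{sec:construction}

\subsection{From Vector Fields to Markets}

We work with log markups $x_j=\log m_j$. If $W$ is consumer surplus, then $D_j=-\partial W/\partial m_j$, so $\pi_j=-\partial W/\partial x_j$. The marginal profits $F_j=\partial\pi_j/\partial x_j$ therefore satisfy
\[
\frac{\partial^2F_j}{\partial x_k^2}=\frac{\partial^2F_k}{\partial x_j^2}.
\]
First-order conditions cannot be chosen firm by firm. We can, however, give the firms very different sizes. Curvature in a small firm's condition then has a negligible effect on a large firm's condition, and \eqref{eq:Q} divides the sizes out. This suggests the following class.

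\begin{definition}
Let $\cB=\prod_j[x_j^-,x_j^+]$. A smooth vector field $G$ on an open box containing $\cB$ is \emph{admissible} if, for every $j$:
\begin{enumerate}
\item $G_j$ is affine in each of $x_{j+1},\dots,x_d$ separately;
\item on $\cB$, we have $G_j>0$ where $x_j=x_j^-$, $G_j<0$ where $x_j=x_j^+$, and $\partial_jG_j<0$ where $G_j=0$.
\end{enumerate}
\end{definition}

\begin{theorem}[Realization]\label{thm:realize}
Let $G$ be admissible, $c\in(0,\infty)^d$ and $\varepsilon>0$. There are $\lambda\in(0,\varepsilon)$ and an open set of single-peaked finite-type markets, containing one with costs $c$, in each of which:
\begin{enumerate}
\item Every best response of firm $j$ has log markup in $(x_j^-,x_j^+)$. Every orbit of the Morrow--Skerlos flow or iteration eventually has its log markups in $\cB$ forever.
\item The field $\tilde G_j=Q_j/(\lambda m_j)$, as a function of $x$, satisfies $\|\tilde G-G\|_{C^1(\cB)}<\varepsilon$.
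\end{enumerate}
\end{theorem}
\begin{proofsketch}
We start from a surplus function of product form, built from the familiar equal-revenue demand curve $1/m$. Firm $j$ has size of order $\delta^j$ and is indifferent among all its markups in the box. The inequalities that make demand a discrete-choice system hold strictly there, so the surplus can be perturbed. We perturb it by second antiderivatives of $\delta^je^{x_j}G_j$. Affinity removes the effect of the $j$th term on the first-order conditions of smaller firms, and its effect on those of larger firms has relative size $O(\delta)$. We then add small logit shocks and pass to finitely many types. Appendix~\ref{app:demand} gives the proof.
\end{proofsketch}

A first consequence is that uniqueness and single-peakedness do not ensure convergence.

\begin{corollary}
There is a nonempty open set of single-peaked finite-type triopolies with a unique equilibrium in which the Morrow--Skerlos flow, and the iteration with any damping, fail to converge from almost every start.
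\end{corollary}
\begin{proof}
The field $G=(x_3-x_1,\ x_1-x_2,\ -\tanh(9x_2)-x_3)$ is admissible on $[-3,3]\times[-4,4]\times[-2,2]$. Its only zero is the origin. The eigenvalues there solve $(1+s)^3=-9$, so none is zero and two have positive real part. These properties persist under small $C^1$ perturbations. A convergent orbit converges to a root, so Theorem~\ref{thm:realize} and Lemma~\ref{lem:null} give the claim.
\end{proof}

\subsection{Separating the Solvers}

Best responses depend only on where each $G_j$ vanishes. The Morrow--Skerlos dynamics depend also on the magnitudes of the $G_j$. We use this difference to design the two separately.

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
Let $u,z,y$ be suitable coordinates for the prices of the three monotone firms, and consider
\begin{equation}\label{eq:model}
\dot u=y-u,\qquad \dot z=K'(y-z),\qquad \dot y=g(u,z)+\frac{z-y}{h(u,z)},\qquad h>0 .
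\end{equation}
Each of the first two firms best responds by matching $y$. Best-response iteration thus reduces to the interval map
\[
f(y)=y+h(y,y)\,g(y,y).
\]
For large $K'$, the coordinate $z$ tracks $y$, and the flow reduces to the planar system
\[
\dot u=y-u,\qquad\dot y=g(u,y),
\]
which does not involve $h$.

We choose $g$ so that the planar system has a strict Lyapunov function with $2N-1$ critical points and a single local minimum, at entry $A$. We then choose $h$ so that $f$ is constant near entry $B$ and very steep at its other fixed points. Theorem~\ref{thm:realize} supplies markets with nearly these dynamics. Appendix~\ref{app:dynamics} constructs $g$ and $h$ and shows that both almost-everywhere statements survive the approximation.
\end{proof}

\section{Limits of the Construction}\label{sec:limits}

Our markets have designed taste distributions, unequal firm sizes and nearly flat profits. The number of types may be large and convergence may be slow. We do not claim that such markets are common in applications, and we do not know whether they occur with Gaussian random coefficients. The theorem shows that excluding them takes a substantive restriction on demand.

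The monotonicity hypothesis in Theorem~\ref{thm:main} comes from our construction, and we have not characterized all possible equilibrium sets. Proposition~\ref{prop:two} concerns the flow and does not settle the case of the undamped iteration in duopoly.

The results also depend on which solvers are used. Newton's method converges locally to every regular root, so it cannot be unanimous in our markets, although its basins may be small.

\section{Conclusion}\label{sec:conclusion}

In a regular single-peaked duopoly, unanimity of the Morrow--Skerlos flow certifies a unique equilibrium. With a third firm, it bounds neither the number of other equilibria nor their distance from the reported one. It does not even identify the equilibrium that best-responding firms would reach. Restart evidence about equilibrium counts therefore needs either restrictions on demand or a solver that is locally attracted to every equilibrium.

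\appendix

\section{Demand Arguments}\label{app:demand}

This appendix proves Theorem~\ref{thm:realize}. We first build a demand system without logit shocks, then add the shocks, and finally discretize the types.

Measure valuations net of cost, so that choices depend on $v-m$. Put $C=1+\max_jc_j$ and $Y=[-C,\infty)^d$. Let $M_j=[m_j^-,m_j^+]$, where $m_j^\pm=e^{x_j^\pm}$, and write $P_j=\partial\pi_j/\partial m_j$. Say that demand has the \emph{sign pattern up to $T'$} if there is $e_0>0$ such that, for all $j$ and $m\in Y$,
\begin{equation}\label{eq:sign}
\begin{aligned}
P_j&\ge e_0 &&\text{if } m_j\le m_j^-,\\
\max\{|P_j|,-\partial_jP_j\}&\ge e_0 &&\text{if } m_j\in M_j,\\
P_j&\le -e_0 &&\text{if } m_j^+\le m_j\le T'.
\end{aligned}
\end{equation}
This property survives changes of demand that are small in $C^2(Y)$. If also $P_j<0$ for $m_j\ge T'$, then profits are single-peaked, with best responses in the interior of $M_j$.

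\paragraph{Step 1: a surplus function.}
Choose a compact box $\cB^+$ containing $\cB$ in its interior. By compactness, we can take it so close to $\cB$ that on $\cB^+$ we have $G_j>0$ for $x_j\le x_j^-$, $G_j<0$ for $x_j\ge x_j^+$, and $\partial_jG_j<0$ at the zeros of $G_j$. Integrating twice in $x_j$ from a fixed value gives a function $w_j$ with
\[
\partial_j^2w_j=e^{x_j}G_j,\qquad \partial_k^2w_j=0\quad(k>j).
\]
Fix $T>\max\{2,m_1^+,\dots,m_d^+\}$. Let $s_j$ be a smooth map from $\R$ into the $j$th side of $\cB^+$ that equals $\log$ near $M_j$, with $s_j'$ compactly supported in $(0,T)$. Write $s(m)=(s_j(m_j))_j$.

Choose a smooth function $q_j$ on $[-C-1,\infty)$ such that:
\begin{itemize}
\item $q_j=0$ on $[T,\infty)$;
\item on $[-C-1,T)$, $q_j>0$ and $-q_j'/q_j$ is bounded below by a positive constant;
\item $tq_j(t)=1$ on $M_j$, with $(tq_j)'>0$ for $t<m_j^-$ and $(tq_j)'<0$ for $m_j^+<t<T$.
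\end{itemize}
To obtain it, prescribe the positive function $-q_j'/q_j$. Its product with $t$ should be below, equal to and above one on the three ranges, and it should equal $(T-t)^{-2}$ near $T$.

For small $\delta>0$, and then much smaller $\kappa>0$, define
\[
\varphi_j(t)=1+\delta^j\int_0^tq_j,\qquad
W(m)=-\prod_j\varphi_j(m_j)-\kappa\sum_k\delta^kw_k(s(m)),\qquad D_j=-\partial_jW.
\]
When $m_j$ is near $M_j$,
\[
\pi_j=\delta^jm_jq_j\prod_{k\ne j}\varphi_k+\kappa\sum_k\delta^k(\partial_jw_k)(s(m)).
\]
Since $\partial_j^2w_k=0$ for $k<j$, differentiation gives
\begin{equation}\label{eq:P}
P_j=\delta^j\Bigl[(m_jq_j)'\prod_{k\ne j}\varphi_k+\kappa\bigl(G_j(s(m))+O(\delta)\bigr)\Bigr].
\end{equation}
The error is $O(\delta)$ in $C^1$, uniformly in rival markups and in $\kappa$.

On $M_j$ the first term vanishes, which gives the middle line of \eqref{eq:sign}. At and just beyond the endpoints of $M_j$, both terms have the required sign and the second is bounded away from zero. Farther out, the first term has the required sign and is bounded away from zero on compact subsets of $[-C,T)\setminus M_j$. The perturbation is $O(\kappa)$ and vanishes unless $m_j\in\supp s_j'$. For small $\kappa$, the sign pattern therefore holds up to every $T'<T$, and $P_j\le0$ for all $m_j\ge m_j^+$.

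If $\kappa\le\delta^d$, then $\pi_j=\delta^j(1+O(\delta))$ in $C^1$ on $\{m\in Y:m_j\in M_j\}$. Hence $D_j$ is bounded away from zero there, and
\begin{equation}\label{eq:approx}
\frac{P_j}{\kappa\,m_jD_j}=G_j+O(\delta)\quad\text{in }C^1(\cB).
\end{equation}
We take $\delta$ small enough that this error is less than $\varepsilon/2$.

\paragraph{Step 2: a distribution of valuations.}
Let $S=1-\sum_jD_j$ on $[-C-1,\infty)^d$. It is positive for small $\delta$ and $\kappa$. For nonempty $I\subseteq\{1,\dots,d\}$, write $\partial_I=\prod_{k\in I}\partial_k$. When $\kappa=0$,
\[
\partial_IS=\Bigl(\prod_{k\in I}\delta^kq_k\Bigr)\Bigl(\prod_{k\notin I}\varphi_k\Bigr)
\Bigl(-\sum_{j\in I}\frac{q_j'}{q_j}-\sum_{j\notin I}\frac{\delta^jq_j}{\varphi_j}\Bigr)
\]
if $m_k<T$ for all $k\in I$, and $\partial_IS=0$ otherwise. For small $\delta$ the last factor is bounded below by a positive constant. The perturbation changes $\partial_IS$ by $O(\kappa)$, and only where $m_k\in\supp s_k'$ for every $k\in I$. On that set the displayed expression is bounded away from zero. Thus $\partial_IS\ge0$ for small $\kappa$. We now fix $\delta$ and $\kappa$.

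Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,-C-\tfrac12]$ and to one on $[-C,\infty)$. By the product rule,
\[
\partial_1\cdots\partial_d\Bigl(S(m)\prod_j\chi(m_j)\Bigr)
\]
is nonnegative. It is smooth and supported in $[-C-1,T]^d$, and it integrates to $S(T,\dots,T)=1$. It is therefore the density of a probability law $\nu_0$ whose distribution function equals $S$ on $Y$.

Without logit shocks, consumer surplus under $\nu_0$ at $m\in Y$ is
\[
\EE\max\{0,v_1-m_1,\dots,v_d-m_d\}
=\int_0^\infty\bigl(1-S(m+t\mathbf 1)\bigr)\,dt=W(m)-W(T\mathbf 1).
\]
Differentiating shows that the demands under $\nu_0$ are exactly the $D_j$.

\paragraph{Step 3: the upper edge of the support.}
We add a few consumers to make $P_j$ strictly negative near $T$. Let $\nu_j$ be a product law with smooth, compactly supported density, under which $v_k<-C$ for $k\ne j$. Let $v_j$ have a symmetric log-concave density with support $[T-1,T+1]$.

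On $Y$ these consumers buy only product $j$, and their demand is the survival function $\bar F(m_j)$ of $v_j$. A log-concave density has a nondecreasing hazard rate. Here the hazard rate is at least one at $T$, where the density is at least $1/2$ and $\bar F=1/2$. Since $T>2$, we get $(t\bar F)'<0$ on $[T-\tau,T+\tfrac12]$ for some $\tau>0$.

Let $\nu$ be proportional to $\nu_0+\kappa'\sum_j\nu_j$. The normalization affects neither signs nor the ratio in \eqref{eq:approx}. For small $\kappa'$, the sign pattern up to $T-\tau$ persists. Because $\nu_0$ contributes $P_j\le0$ above $m_j^+$, the pattern now holds up to $T+\tfrac12$. The error in \eqref{eq:approx} remains below $\varepsilon$.

\paragraph{Step 4: logit shocks.}
The shock-free demand $D_j^\infty$ under $\nu$ is the convolution of an indicator function with a smooth, compactly supported density. All its derivatives are therefore bounded on $\R^d$. Mixed-logit demand is $\EE D_j^\infty(m-\xi/\alpha)$, where $\xi_k$ is the difference between the Gumbel shocks of product $k$ and the outside good. It converges to $D_j^\infty$ in $C^2(\R^d)$ as $\alpha\to\infty$. For large $\alpha$, the sign pattern up to $T+\tfrac12$ persists, and so does the error bound in \eqref{eq:approx}.

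Now let $m_j\ge T+\tfrac12$. A type with $v_j\le T$ has $\sigma_j\le e^{-\alpha/2}$. Its contribution $\sigma_j(1-\alpha m_j(1-\sigma_j))$ to $P_j$ is negative for large $\alpha$. This covers every component of $\nu$ except $\nu_j$.

Given $v_{-j}$, the demand from $\nu_j$ is $\bar F_\alpha(m_j+\iota)$, where
\[
\iota=\frac1\alpha\log\Bigl(1+\sum_{k\ne j}e^{\alpha(v_k-m_k)}\Bigr)\ge0 .
\]
Here $\bar F_\alpha$ is the survival function of $v_j$ plus an independent logistic variable of scale $1/\alpha$. Convolution preserves log-concavity \citep{Prekopa}, so the hazard rate at $m_j+\iota$ is at least its value at $T$. That value exceeds $1/2$ for large $\alpha$. As $m_j>2$, this component also contributes negatively to $P_j$.

These strict inequalities remain valid when some rival markups are $+\infty$. Demand and its derivatives extend continuously to the compact set $[-C,\infty]^d$. Hence the sign pattern holds up to every finite $T'$.

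Put $\lambda=\kappa/\alpha$. By \eqref{eq:Q} and \eqref{eq:approx}, the second assertion of the theorem holds. Since $Q_j=P_j/(\alpha D_j)$, we may take $\alpha$ so large that also
\begin{equation}\label{eq:small}
\lambda<\varepsilon,\qquad 1/\alpha<m_j^+-m_j^-,\qquad
\sup\{|\partial_jQ_j|:m\in Y,\ m_j\in M_j\}<1 .
\end{equation}

\paragraph{Step 5: finitely many types and openness.}
Consider price coefficients near $\alpha$ and laws supported within distance one of $\supp\nu$. By \eqref{eq:Q}, there is a single $T'$ such that $Q_j\le-1$ for $m_j\ge T'$ in all these markets.

The derivatives of $\sigma_j$ in $m$ are polynomials in $\alpha$ and the choice probabilities. They are jointly continuous in $(\alpha,v,m)$ for $m\in[-C,\infty]^d$. Demand thus depends continuously in $C^2(Y)$ on $\alpha$ and on $\nu$ in the weak topology. So \eqref{eq:sign}, \eqref{eq:small} and the second assertion hold for a finitely supported approximation of $\nu$. They continue to hold under small changes of $\alpha$, the atoms, the weights and the costs. A change of costs merely translates the net valuations, and the markups of nonnegative prices remain in $Y$.

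\paragraph{Step 6: trapping.}
We have shown that $Q_j$ is positive below $M_j$ and negative above it, and bounded away from zero on both ranges, endpoints included. Under the flow, each markup therefore enters $M_j$ and remains there.

Under the iteration, a markup above $M_j$ falls until it is in or below $M_j$. A markup below $M_j$ rises by amounts bounded away from zero. By \eqref{eq:Q} its next value is at most $\max\{m_j,0\}+1/\alpha$, so by \eqref{eq:small} it cannot jump over $M_j$. Finally, $m_j+\theta Q_j$ is increasing in $m_j$ on $M_j$ and moves both endpoints inward. It maps $M_j$ into itself for all rival markups. This proves Theorem~\ref{thm:realize}. \qed

\section{Dynamical Arguments}\label{app:dynamics}

This appendix proves Theorem~\ref{thm:main}. We construct the planar system and the interval map, combine them into an admissible field, and show that its behavior persists in nearby markets.

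Relabel the firms so that firms $1,2,3$ have strictly monotone prices along the list. Put $x^i=\log(p^i-c)$, coordinate by coordinate, and $y_i=x_3^i-x_3^A$. The $y_i$ are distinct and $y_A=0$. Fix $R>\max_i|y_i|$.

\subsection{A Planar System With One Sink}

\begin{lemma}\label{lem:plane}
There are smooth functions $g,L$ on $\R^2$ such that the system $\dot u=y-u$, $\dot y=g(u,y)$ has the following properties on $[-R,R]^2$.
\begin{enumerate}
\item $g(u,-R)>0>g(u,R)$.
\item The function $t\mapsto g(t,t)$ has exactly $2N-1$ zeros, all simple. Each $y_i$ is a zero with negative derivative.
\item On the set $Z$ of rest points $\nabla L=0$, and $\dot L\le-c_0\dist(\cdot,Z)^2$ for some $c_0>0$.
\item The Hessian of $L$ has a negative eigenvalue at every point of $Z\setminus\{(0,0)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth positive function $a$ with $a(y_i)=1$ and $a'(y_i)=-6/y_i$ for $i\ne A$. Set
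\[
\eta=y-u,\qquad L_0=\tfrac12u^2+\tfrac12a(u)y^2,\qquad
\omega=-1-\frac{\partial_uL_0}{\partial_yL_0}\quad(y\ne0).
\]
Then $\omega(y_i,y_i)=1$ for $i\ne A$. The Jacobian determinant of $(L_0,\eta)$ is $-\omega\,\partial_yL_0$. We can therefore choose disjoint neighborhoods $U_i$ of these points, inside the open square, on which $y\ne0$, $\omega>0$, and $(L_0,\eta)$ are coordinates. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $\bigcup_iU_i$ and equal to one near each of the points.

For small $\delta$, choose a smooth nonincreasing function $\beta$ on $[0,\infty)$ that is constant on $[0,\delta/2]$ and zero on $[\delta,\infty)$. Require that $\beta'=-1$ at exactly two points, with $\beta''$ nonzero and of opposite signs at them. On $U_i$ define
\[
\ell=L_0-L_0(y_i,y_i)+\ell_i,\qquad r=\sqrt{\ell^2+\eta^2},\qquad L=L_0+\beta(r),
\]
where $\ell_i$ is one of those two points, to be selected below. For small $\delta$, the disc $\{r\le\delta\}$ is compactly contained in the interior of $U_i\cap\{\chi=1\}$. Put $L=L_0$ outside the discs, and
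\[
g=-\frac{\eta\,\partial_uL_0+(1-\chi)u^2}{\partial_yL_0}-K\,\partial_yL .
\]
This is smooth across $y=0$. Indeed, $\chi$ vanishes near that line, $\partial_yL_0=ay$, and
\[
\eta\,\partial_uL_0+u^2=y\bigl(u+\tfrac12\eta a'y\bigr).
\]
Since $\partial_yL=ay$ at $y=\pm R$, the first property holds for large $K$.

On the diagonal outside the discs, $g(t,t)=-t\,[(1-\chi)/a+Ka]$. This vanishes only at $0$, with negative derivative. On the diagonal inside a disc, $\ell$ is a regular parameter and
\[
g(t,t)=-Kat\,\bigl(1+\beta'(|\ell|)\operatorname{sgn}\ell\bigr).
\]
This has exactly two zeros, both simple, and one of them is $y_i$. The derivative at $y_i$ is $\beta''(\ell_i)$ times a nonzero factor that does not depend on $\ell_i$. Select $\ell_i$ to make it negative. This proves the second property.

Outside the discs,
\[
\dot L=-(1-\chi)u^2-Ka^2y^2 .
\]
This vanishes only at the origin, where its Hessian is negative definite and $\nabla L=0$. Inside a disc, the field with the term $-K\partial_yL$ omitted satisfies $\dot\ell=0$ and $\dot\eta=\omega\eta$. Restoring that term gives
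\[
\dot L=\omega\,\frac{\beta'(r)}r\,\eta^2-K(\partial_yL)^2,\qquad
\partial_yL=ay\Bigl(1+\frac{\beta'(r)\ell}{r}\Bigr)+\frac{\beta'(r)\eta}{r},
\]
where terms containing $\beta'$ vanish near $r=0$. Thus $\dot L\le0$. Equality requires $\beta'\eta=0$ and $1+\beta'\ell/r=0$. These hold exactly when $\eta=0$, $\ell>0$ and $\beta'(\ell)=-1$, that is, at the two rest points.

At those points $\nabla L=0$. The differentials of $\eta$ and $\partial_yL$ are independent there, because $\partial_yL$ has a simple zero along the diagonal. So $\dot L$ has negative definite Hessian at every rest point, and compactness gives the third property. Finally, in the coordinates $(\ell,\eta)$ we have $\partial_\eta^2L=\beta'(r)/r<0$ at the rest points in the discs.
\end{proof}

\subsection{An Interval Map With One Attractor}

\begin{lemma}\label{lem:interval}
There are a smooth map $f:\R\to(-R,R)$, a number $\rho>0$ and closed intervals $J_1,\dots,J_{2N-2}$, called windows, such that:
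\begin{enumerate}
\item $(f(t)-t)/g(t,t)$ extends to a smooth positive function near $[-R,R]$.
\item $|f'|\ge\Lambda:=4N^2+2$ on each window.
\item $f=y_B$ on $J_0=[y_B-\rho,y_B+\rho]$. If $t$ lies in no window, then $f=y_B$ on $[f(t)-\rho,f(t)+\rho]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zeros of $g(t,t)$ in $[-R,R]$ cut the line into intervals. Choose $t_-,t_+\in(-R,R)$ in the leftmost and rightmost of them. Define a step function equal to $y_B$ on these two intervals and on the two intervals adjacent to $y_B$. On every other interval, let it equal $t_+$ if $g(t,t)>0$ and $t_-$ if $g(t,t)<0$. By Lemma~\ref{lem:plane}, its graph is above the diagonal where $g(t,t)>0$ and below it where $g(t,t)<0$.

At each zero $t_0\ne y_B$, the step function jumps between values strictly on opposite sides of $t_0$. Replace it on $[t_0-\delta,t_0+\delta]$ by $S_{t_0}((t-t_0)/\delta)$. Here $S_{t_0}$ is a fixed smooth transition between the two values, constant outside $(-1,1)$, with nonzero derivative inside and $S_{t_0}(0)=t_0$. Call the result $f$. On $[-1,1]$, the quantity $|S_{t_0}(s)-t_0|$ is at least a constant multiple of $|s|$. For small $\delta$, the function $f(t)-t$ therefore has the same signs and the same simple zeros as $g(t,t)$. This gives the first property.

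Fix $\rho$ so that, for all small $\delta$, $f=y_B$ within distance $2\rho$ of $\{y_B,t_-,t_+\}$. For each transition, let its window be the set on which $f$ is at distance at least $\rho$ from both end values. The third property follows. On the windows $|f'|$ is at least a constant times $1/\delta$, which gives the second.
\end{proof}

Suppose that $|t_{n+1}-f(t_n)|\le\epsilon\le\rho$ for all $n$. By the third property,
\begin{equation}\label{eq:dichotomy}
\text{either every $t_n$ lies in a window, or $|t_n-y_B|\le\epsilon$ for all large $n$.}
\end{equation}

\subsection{The Admissible Field}

Choose diffeomorphisms $\gamma_1,\gamma_2$ of $\R$ with $\gamma_j(x_j^i)=y_i$ for all $i$. This is where monotonicity is used. For $j\ge4$, choose smooth functions $\gamma_j$ with $\gamma_j(y_i)=x_j^i$. Use the coordinates
\[
u=\gamma_1(x_1),\qquad z=\gamma_2(x_2),\qquad y=x_3-x_3^A .
\]

We need a smooth positive function $h$ near $[-R,R]^2$ such that
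\[
b(u,z):=z+h(u,z)\,g(u,z)
\]
satisfies $b(t,t)=f(t)$ and maps the square into $(-R,R)$. Near the diagonal, $h=(f(z)-z)/g(z,z)$ has both properties. A small positive constant has the second property on the whole square, by the first part of Lemma~\ref{lem:plane}. Combining the two with a cutoff gives $h$, since the second property is preserved by convex combinations. Choose $R'<R$ such that $b$ maps the square into $(-R',R')$.

Let $G$ be the field \eqref{eq:model}, extended by $\dot x_j=\gamma_j(y)-x_j$ for $j\ge4$ and written in the coordinates $x$. Its third equation is $\dot y=(b(u,z)-y)/h(u,z)$. Let $\cB$ be given by $|u|,|z|\le R$ and $|y|\le R'$, with each remaining side containing $\gamma_j([-R,R])$ in its interior.

The components $G_1$ and $G_2$ depend on later coordinates only through $x_3$, and do so affinely. The other components do not depend on later coordinates. Each component points inward and has a single zero in its own variable, with negative derivative. Thus $G$ is admissible. Its zero set $Z_G$ consists of the $2N-1$ points with $u=z=y$, $g(y,y)=0$ and $x_j=\gamma_j(y)$ for $j\ge4$. These are interior points of $\cB$ and include every $x^i$.

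We extend $L$ by the usual composite construction for systems with two time scales \citep{SK}. Let $e_j=x_j-\gamma_j(y)$ for $j\ge4$, and set
\[
\cL=L(u,y)+\tfrac12(y-z)^2+\tfrac\tau2|e|^2,\qquad \varrho=\dist((u,y),Z).
\]
We have $\dot y=g(u,y)+O(|y-z|)$, and both $g(u,y)$ and $\nabla L$ are $O(\varrho)$. Hence, with $C$ independent of $K'$ and $\tau$,
\[
\dot\cL\le-c_0\varrho^2+C\varrho|y-z|-(K'-C)(y-z)^2-\tau|e|^2+C\tau|e|\bigl(\varrho+|y-z|\bigr).
\]
Taking $K'$ large and $\tau$ small gives, for some $c_1>0$,
\begin{equation}\label{eq:lyap}
\nabla\cL=0\ \text{ on }Z_G,\qquad \dot\cL\le-c_1\dist(\cdot,Z_G)^2\ \text{ on }\cB .
\end{equation}
On the surface $\{z=y,\ e=0\}$ we have $\cL=L$. So the Hessian of $\cL$ has a negative eigenvalue at every zero other than $x^A$.

\subsection{Unanimity of the Morrow--Skerlos Solver}

\begin{lemma}\label{lem:MS}
Suppose that a single-peaked market satisfies the first assertion of Theorem~\ref{thm:realize}. Suppose also that $\lambda$ is sufficiently small and $\tilde G$ is sufficiently close to $G$ in $C^1(\cB)$. Then the market is regular, and in log markups it has exactly one equilibrium near each point of $Z_G$ and no others. The Morrow--Skerlos flow and iterations are unanimous at the equilibrium near $x^A$.
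\end{lemma}

\begin{proof}
Work in markup coordinates. Let $V$ be the field $G$ in these coordinates, so that $\tilde V=Q/\lambda$ is $C^1$-close to $V$. At a zero $m^*$ of $V$, let $J=DV(m^*)$ and let $H$ be the Hessian of $\cL$. By \eqref{eq:lyap}, $J^\top H+HJ$ is negative definite. The inertia theorem \citep{OS} then says that $J$ has no eigenvalue on the imaginary axis, and that it has as many eigenvalues in the right half-plane as $H$ has negative ones.

It follows that $\tilde V$ has exactly one zero $\tilde m^*$ near each $m^*$ and no others in the box, and that these zeros are nondegenerate. There are no equilibria outside the box, since it contains all best responses. By Lemma~\ref{lem:null}, every equilibrium except the one near $x^A$ has a null basin. It remains to show that every orbit converges.

Take fixed cutoffs $\chi_{m^*}$, with disjoint supports inside the box and equal to one near $m^*$. Define
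\[
\tilde\cL(m)=\cL\Bigl(m-\sum_{m^*}\chi_{m^*}(m)(\tilde m^*-m^*)\Bigr).
\]
On a small fixed ball around $m^*$,
\[
\tilde V=(J+E_1)(m-\tilde m^*),\qquad\nabla\tilde\cL=(H+E_2)(m-\tilde m^*),
\]
with uniformly small matrices $E_1,E_2$. Away from these balls, $\nabla\tilde\cL\cdot\tilde V$ is uniformly close to $\nabla\cL\cdot V<0$. Writing $\tilde\varrho$ for the distance to the zeros of $\tilde V$, we obtain
\[
\nabla\tilde\cL\cdot\tilde V\le-c_2\tilde\varrho^2,\qquad|\tilde V|\le C\tilde\varrho,
\]
with constants that are uniform for $\tilde V$ near $V$.

Every orbit eventually stays in the box. Along the flow, $\int\tilde\varrho^2\,dt<\infty$ and the speed is bounded, so $\tilde\varrho\to0$. A step of the iteration is $m\mapsto m+\theta\lambda\tilde V$. By Taylor's theorem, for small $\lambda$ it lowers $\tilde\cL$ by at least $c_2\theta\lambda\tilde\varrho^2/2$. So again $\tilde\varrho\to0$, and the step lengths tend to zero. The zeros are finite in number, so in both cases the orbit converges to one of them.
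\end{proof}

\subsection{Unanimity of Best Response}

\begin{lemma}\label{lem:BR}
In the setting of Lemma~\ref{lem:MS}, suppose that at some point $D\BR$ is invertible and all its off-diagonal entries are nonzero. If $\tilde G$ is sufficiently close to $G$, then simultaneous and sequential best response are unanimous at the equilibrium near $x^B$. The required closeness depends only on $G$.
\end{lemma}

\begin{proof}
Use the coordinates $(u,z,y,x_4,\dots,x_d)$. The zeros of the components of $G$ define the model best-response map
\[
(u,z,y,\dots)\longmapsto\bigl(y,\ y,\ b(u,z),\ \gamma_4(y),\dots,\gamma_d(y)\bigr).
\]
By the implicit function theorem, the market's best responses are $C^1$-close to these on $\cB$. After one round, every orbit lies in $\cB$.

\emph{Step 1: reduction to $f$.}
For sequential updating, let $\Gamma$ be one cycle of model updates ending with firm $3$, and put $\Phi=y$. For simultaneous updating, let $\Gamma$ be two rounds, and put $\Phi=(y,b(u,z))$. In both cases $\Gamma=\Psi\circ\Phi$ for a smooth map $\Psi$, and $\Phi\circ\Gamma=f\circ\Phi$, with $f$ acting on each coordinate. Let $C\ge1$ be a Lipschitz constant of $\Psi$ in the maximum norm.

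Let $\tilde\Gamma$ be the corresponding map for the market. For any fixed $\epsilon>0$, we may assume that $\tilde\Gamma-\Gamma$ and $\Phi\circ\tilde\Gamma-f\circ\Phi$ have supremum and Lipschitz constant at most $\epsilon$. Take $\epsilon\le\min\{\rho,1/(1+C)\}$. Then \eqref{eq:dichotomy} applies to each coordinate of $\Phi$ along a $\tilde\Gamma$-orbit.

Suppose that firm $3$'s coordinate eventually stays within $\epsilon$ of $y_B$. Then the whole orbit eventually stays within $O(\epsilon)$ of $x^B$. The map $\Gamma^2$ equals $x^B$ on a fixed ball around $x^B$. For small $\epsilon$, the map $\tilde\Gamma^2$ is therefore a contraction of that ball, and the orbit converges to the equilibrium near $x^B$.

Let $E\subseteq\cB$ be the closed set of points whose $\tilde\Gamma$-orbit has two properties. The first coordinate of $\Phi$ always lies in a window. The second, if present, either always lies in a window or always lies in $J_0$. By \eqref{eq:dichotomy}, every orbit that does not converge to the equilibrium near $x^B$ reaches $E$. In the sequential case it does so just after a move by firm $3$. In the simultaneous case it does so at a late round whose parity is one along which $y$ stays in the windows.

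\emph{Step 2: $E$ is null.}
Take two points of $E$ that differ only in $y$. Suppose that at times $0,\dots,n-1$ their $\Phi$-coordinates visit the same intervals $J_k$. At time $t$, let $\Delta_t$ be the largest difference between coordinates that stay in the windows. Let $\Delta_t^0$ be the difference in the coordinate that stays in $J_0$, or zero if there is none. Let $d_t$ be the distance between the two orbits. For $t<n$,
\[
\Delta_{t+1}\ge\Lambda\Delta_t-\epsilon d_t,\qquad
\Delta^0_{t+1}\le\epsilon d_t,\qquad
d_{t+1}\le C(\Delta_t+\Delta_t^0)+\epsilon d_t .
\]
Thus $d_t^*=d_t+C\Delta_t^0$ satisfies $d^*_{t+1}\le C\Delta_t+d_t^*$. Initially $d_0^*=\Delta_0$. If $d_t^*\le C\Delta_t$, then
\[
\Delta_{t+1}\ge(\Lambda-1)\Delta_t,\qquad d^*_{t+1}\le2C\Delta_t\le C\Delta_{t+1}.
\]
By induction, $\Delta_0\le2R(\Lambda-1)^{-n}$.

There are at most $(2N)^{2n}$ itineraries of length $n$, and $\Lambda-1>4N^2$. Letting $n\to\infty$ shows that $E$ meets every line in the $y$ direction in a set of length zero. By Fubini's theorem, $E$ is null.

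\emph{Step 3: the starts that reach $E$ are null.}
Best responses are analytic on a connected neighborhood of $X$, by single-peakedness and the analytic implicit function theorem. By hypothesis, $\det D\BR$ and all $\partial_k\BR_j$ with $k\ne j$ are therefore nonzero almost everywhere. In the simultaneous case, every iterated preimage of $E$ is null.

In the sequential case, record the state just before each move and omit the mover's price, which has no further influence. Membership in $E$ does not depend on the next mover's price within its range. So $E$ determines a null set of these $(d-1)$-dimensional states. If firm $j$ moves and firm $k$ is next, the state changes by replacing $p_k$ with $\BR_j(p_{-j})$. The Jacobian determinant of this change is $\pm\partial_k\BR_j$. Each move thus pulls null sets back to null sets. Taking a countable union completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
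Fix an open $C^1$ neighborhood of $G$ in which Lemmas~\ref{lem:MS} and~\ref{lem:BR} apply. Shrink it so that, with costs $c$, the zero near each $x^i$ corresponds to prices within $\varepsilon/2$ of $p^i$.

Consider $G'(x)=G(x)+M(x-x^A)$, where $M$ is a small matrix with zero diagonal. This field is admissible and lies in the neighborhood. The Jacobian of its best-response map at $x^A$ has zero diagonal, and its other entries are $-(\partial_kG_j+M_{jk})/\partial_jG_j$. We can choose $M$ so that these entries and the determinant are all nonzero.

Apply Theorem~\ref{thm:realize} to $G'$ with a sufficiently small tolerance. In the resulting open set of single-peaked markets, $\lambda$ is small, $\tilde G$ lies in the chosen neighborhood, and the nonvanishing conditions hold at $x^A$. Restrict to markets whose costs are within $\varepsilon/2$ of $c$. Lemma~\ref{lem:MS} gives the first two assertions of the theorem, and Lemma~\ref{lem:BR} gives the third.
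\end{proof}

\end{document}
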